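# Optimal evaluation counts for the sphere corrector in tracing solution curves

Claude

*Autonomous unpublished manuscript*

**Abstract** The sphere corrector of Yu, Yu and Dong has exactly one nontrivial solution while the steplength $h$ stays below the granularity of the solution curve. In this paper, the worst-case number of function and Jacobian evaluations needed for one such corrector step is determined up to constant factors, for every fixed number $n$ of equations. The map is assumed to have a Lipschitz Jacobian and to be uniformly regular wherever it is small, with Newton radius $\rho$. The curve has radius of curvature at least $\lambda\rho$, and the tolerance is $\rho/10$. Let $\kappa=h/\rho$ be large and $1\le\lambda\le\kappa$. For one equation the cost is $\Theta(\log\kappa)$. For two or more equations the deterministic cost is $\Theta(\kappa/\sqrt\lambda)$, which is the cost of classical continuation with small steps. Randomization lowers this to $\Theta(\kappa/\sqrt{\lambda+\log\kappa})$ for two equations and does not change the order for three or more. The lower bounds hold even when the zero set is a single curve of infinite granularity.

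**Keywords** Continuation method · Sphere corrector · Granularity · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 65H10 · 65H20 · 65Y20 · 68Q17

## 1 Introduction

Nonlinear problems with one parameter lead to systems

$$F(u)=0,\qquad F:\mathbf R^{n+1}\to\mathbf R^n,$$

whose solution curves have to be followed from a known point $u_0$. Let $F$ be smooth with zero as a regular value, let $Z=F^{-1}(0)$, and let $\Gamma$ be the component of $Z$ through $u_0$. We parameterize $\Gamma$ by arclength as $c(s)$, $s\in\mathbf R$, with $c(0)=u_0$ and $c'(0)=\zeta_0$. If $\Gamma$ is a closed curve, $T$ denotes the period of $c$; otherwise $T=\infty$.

There are two ways to keep a predictor-corrector method on $\Gamma$.

1. **Small steps.** The predictor is kept in the region where Newton's method converges fast [3]. The number of steps then depends on the conditioning of $F$.

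2. **Sphere corrector.** Yu, Yu and Dong [21] correct on the sphere $S(s,h)$ that bounds the open ball
$$B(s,h)=\{u:\ \|u-c(s)\|^2<h\langle u-c(s),c'(s)\rangle\}.$$
For steplengths below a threshold, which they call the *granularity*, this sphere contains just one zero other than $c(s)$. The granularity depends only on the set $Z$, so it can be large when $F$ is badly conditioned.

In [21] the second zero is to be found by an iterative method, such as Newton's method with a line search or a trust region. No bound on the cost is given, and all the experiments have $n=1$. We ask how cheap the corrector step can be made by any method.

Norms are Euclidean, and $\sigma(\cdot)$ denotes the $n$-th singular value. Our assumptions involve numbers $\Lambda,\rho,h>0$ and $\lambda\ge1$.

- **(A1)** $F'$ is $\Lambda$-Lipschitz, and $\sigma(F'(u))\ge\Lambda\rho$ whenever $\|F(u)\|\le\Lambda\rho^2$.
- **(A2)** For all $s$ and all $h'\in(0,h]$, the sphere $S(s,h')$ meets $Z$ in exactly two points.
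- **(A3)** $\|c''(s)\|\le1/(\lambda\rho)$ for all $s$.

Assumption (A1) is a quantitative form of regularity, and $\rho$ is the scale on which Newton's method is guaranteed to converge. Assumption (A2) is the two-point property of [21, Lemma 1], required along the whole curve. It is what we mean by a steplength below the granularity. For $\lambda=1$, (A3) follows from (A1), so that case imposes no further restriction. We put $\kappa=h/\rho$ and suppose $1\le\lambda\le\kappa$.

Write $S=S(0,h)$ and $B=B(0,h)$. Let $\ell>0$ be the first parameter at which $c$ leaves $B$, so that $c(\ell)$ is the exact corrector point.

**Definition 1** A point $p\in S$ is *acceptable* if $\|p-u_0\|\ge\rho$ and $\operatorname{dist}(p,c([0,\ell]))\le\rho/10$.

An algorithm is given $u_0,\zeta_0,\Lambda,\rho,h,\lambda$ and must return an acceptable point. Its cost is the number of points at which it evaluates $F$ and $F'$; other computation is free. A randomized algorithm must succeed with probability at least $1/2$ on every input. For fixed $n$ and large $\kappa$, we prove that the optimal worst-case cost under (A1)–(A3) has the following order.

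| Equations | Deterministic | Randomized |
|---|---|---|
| $n=1$ | $\log\kappa$ | $\log\kappa$ |
| $n=2$ | $\kappa/\sqrt\lambda$ | $\kappa/\sqrt{\lambda+\log\kappa}$ |
| $n\ge3$ | $\kappa/\sqrt\lambda$ | $\kappa/\sqrt\lambda$ |

The order $\kappa/\sqrt\lambda$ is that of the secant predictor with Newton corrector and small steps. Thus the large saving that the sphere corrector allows for plane curves does not extend to systems.

Upper bounds for particular path trackers in terms of conditioning are well developed; see [4, 13, 18] and recently [16]. They do not limit what other algorithms can do. Lower bounds for arbitrary algorithms are known for Brouwer fixed points [14], local search [1, 2, 19] and stationary points [7, 20], and we borrow from these works the idea of hiding a path. The closest results are Vavasis's deterministic bound for a monotone path in a plane grid [20] and the randomized bounds of Sun and Yao [19] and of Bubeck and Mikulincer [7]. The last of these uses the unpredictable walks of [5, 12] and is sharp up to a power of the logarithm. We know of no earlier lower bound under the granularity condition. To obtain exact orders, we prove a hidden-path lemma with no logarithmic loss, and we give a randomized corrector that matches it for $n=2$.

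Section 2 presents the algorithms and the upper bounds. Section 3 constructs the examples that give the lower bounds.

## 2 Optimal corrector strategies: upper bounds

In this section (A1)–(A3) hold, implied constants depend only on $n$, and $\kappa$ is sufficiently large. After rescaling $u$ and $F$, we have $\rho=\Lambda=1$ and $h=\kappa$. Put $\delta=10^{-6}$. We say that $p$ *tracks* $s$ if $\|p-c(s)\|\le\delta$.

**Lemma 1**

(a) *We have $\|c''\|\le1$ and $\|c(\ell)-u_0\|\ge1.7$. Two zeros at distance $r<2$ are joined in $Z$ by an arc of length at most $2\arcsin(r/2)$.*

(b) *If $\|F(q)\|\le1$, then $\operatorname{dist}(q,Z)\le\|F(q)\|$.*

(c) *If $\|q-c(s)\|\le r\le1/10$, then three Newton steps $q\mapsto q-F'(q)^\dagger F(q)$ give a point that tracks some $s'$ with $|s'-s|\le3r+2\delta$.*

*Proof* For $z,z'\in Z$, Taylor's formula and (A1) give

$$\operatorname{dist}(z'-z,\ker F'(z))\le\tfrac12\|z'-z\|^2. \tag{1}$$

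Hence $\|c''\|\le1$, and $Z$ has reach at least $1$ by [10, Theorem 4.18]. The stated bound on arcs holds in every closed set of reach at least $1$ [6, Theorem 1].

A closed curve returns to $u_0$ from outside $\overline B$, so $\ell<T$ and $r=\|c(\ell)-u_0\|>0$. The component of $c(\ell)-u_0$ along $\zeta_0$ is $r^2/\kappa$. By (1), $r^2\le r^4/\kappa^2+r^4/4$, and so $r\ge1.7$.

For (b), follow the flow $\dot q=-F'(q)^\dagger F(q)$. The residual is multiplied by $e^{-t}$, and the speed is at most the norm of the residual. The flow therefore converges to a zero within distance $\|F(q)\|$.

For (c), let $d=\operatorname{dist}(q,Z)\le1/10$. Then $\sigma(F'(q))\ge0.9$, and the Newton step has length at most $d+d^2/1.8\le1.1d$. The new residual has norm at most $(1.1d)^2/2\le d^2$, so by (b) the new distance to $Z$ is at most $d^2$. Three steps move $q$ by at most $1.25r$ and end within $\delta$ of $Z$. Now apply (a). □

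If $p$ tracks $s$, one of the unit vectors $\zeta\in\ker F'(p)$ lies within $2\delta$ of $c'(s)$. It is identified by the usual rule that the determinant of $F'$ bordered by $\zeta^\top$ keeps its sign. We then have

$$\|p+\zeta/100-c(s+1/100)\|\le10^{-4}.$$

By Lemma 1(c), $O(1)$ evaluations advance the tracked parameter by an amount in $[0.009,0.011]$. For $\Delta\ge1$, a *walk of length $\Delta$* consists of $\lceil100\Delta\rceil$ such steps. It advances by between $0.9\Delta$ and $1.2\Delta$. Backward walks are defined in the same way.

The next two lemmas extract the geometric content of (A2).

**Lemma 2** *If $h'\le h$ and $z\in Z\cap B(s,h')$, then $z=c(t)$ for some $t>s$ with $c((s,t])\subset B(s,h')$. In particular, $Z\cap B=c((0,\ell))$.*

*Proof* The point $z$ lies on $S(s,h'')$ for some $h''<h'$. The curve enters $B(s,h'')$ immediately after $s$. It leaves this ball at a first parameter $t\in(s,s+T)$, since it either tends to infinity or returns to $c(s)$ from outside the closed ball. By (A2), $c(t)=z$. □

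**Lemma 3** *Let $G=\min\{\kappa,\frac14\operatorname{diam}\Gamma\}$. There are $K\ge2$ and $\nu\in(0,\frac12]$, depending only on $n$, such that:*

(a) *$\|c(t)-c(r)\|\le e^{(s-t)/G}\|c(s)-c(r)\|$ for $r\le t\le s\le r+G$;*

(b) *$|t-s|\le K\|c(t)-c(s)\|$ for $|t-s|\le\nu G$;*

(c) *every $z\in Z$ with $\|z-c(s)\|<\nu G/(3K)$ belongs to $c([s-\nu G,s+\nu G])$;*

(d) *$\ell=O(G)$, and hence $\ell=O(\kappa)$.*

Part (b) adapts the width argument for self-contracted curves [8, 17].

*Proof* If $z\ne c(\tau)$ and $z\notin B(\tau,G)$, then

$$\frac{d}{d\tau}\log\|c(\tau)-z\|\ge-\frac1G. \tag{2}$$

(a) Let $r<\tau\le r+G$. Since $T>G$, we have $c(r)\ne c(\tau)$. If $c(r)\in B(\tau,G)$, then by Lemma 2 the curve $\Gamma$ is the union of $c([r,\tau])$ and an arc in $\overline{B(\tau,G)}$. This gives $\operatorname{diam}\Gamma\le2G$, which is false. So (2) applies to $z=c(r)$, and integration gives (a).

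(b) Put $\mu=1/(2n+4)$ and $\gamma=\sqrt\mu/2$. Fix a finite $\gamma$-net $V$ of the unit sphere, and set $K=2|V|/\gamma$ and $\nu=\mu/(8K)$.

The inequality holds for arcs of length at most $1$, because $\|c''\|\le1$. Suppose it holds for lengths at most $L$, and let $0<b-a\le\min\{2L,\nu G\}$. For $[t,s]\subset[a,b]$, apply the hypothesis to the first half of $[t,s]$ and then use (a). This gives $s-t\le4K\|c(s)-c(t)\|$.

For $a\le r<t<s\le b$, put $X=\|c(s)-c(r)\|\le\nu G$ and $Y=\|c(s)-c(t)\|$. By (a),

$$\|c(t)-c(r)\|\le X+2X(s-t)/G\le X+\mu Y.$$

By the law of cosines, for fixed $s$ the unit vectors in the directions $c(s)-c(r)$, $a\le r<s$, have pairwise inner products at least $-\mu$. The same holds for their closure $\mathcal E$, which contains $c'(s)$.

Let $m$ be the point of least norm in the convex hull of $\mathcal E$. By Carathéodory's theorem, $\|m\|^2\ge1/(n+2)-\mu=\mu$. Moreover, $\langle m,e\rangle\ge\|m\|^2$ for all $e\in\mathcal E$. Hence some $v\in V$ satisfies $\langle v,e\rangle\ge\gamma$ for all $e\in\mathcal E$.

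The functions $g_v(s)=\max_{a\le r\le s}\langle v,c(r)-c(a)\rangle$ are Lipschitz and nondecreasing. We have just shown that, for almost every $s$, one of them has derivative at least $\gamma$. Using (a) once more,

$$\gamma(b-a)\le\sum_{v\in V}g_v(b)\le2|V|\,\|c(b)-c(a)\|.$$

This completes the induction.

(c) Suppose that $z\notin c([s-\nu G,s])$ lies in none of the balls $B(r,G)$ with $s-\nu G\le r\le s$. By (2), $\|c(s-\nu G)-z\|\le2\|c(s)-z\|$. Then (b) gives $\|c(s)-z\|\ge\nu G/(3K)$.

Now let $z$ violate (c). It must lie in one of these balls. By Lemma 2, $z=c(t)$ with $t>s+\nu G$ and $\operatorname{diam}c([s,t])\le G$. Distance along $\Gamma$ is symmetric, so $c(s)\notin c([t-\nu G,t])$. Exchanging the two points, we obtain $c(s)\in B(r',G)$ for some $r'\in[t-\nu G,t]$. By Lemma 2, $\Gamma$ is the union of $c([s,r'])$ and an arc in $\overline{B(r',G)}$. Again $\operatorname{diam}\Gamma\le2G$, a contradiction.

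(d) The simple arc $c([0,\ell])$ has diameter at most $4G$. Cover it by $O(1)$ sets of diameter less than $\nu G/(3K)$ and apply (c). □

We next reduce the corrector step to advancing along the curve.

**Lemma 4** *Suppose a procedure generates points $p_0=u_0,p_1,\dots$ that track $s_0=0,s_1,\dots$, where $2\le s_{k+1}-s_k\le D$ for a known $D$. Then an acceptable point can be found by running the procedure no further than the first $k$ with $s_k\ge\ell$, and making $O(D)$ additional evaluations.*

*Proof* Let $\operatorname{dep}(p)$ be the signed distance from $p$ to $S$, positive in $B$. Call $p$ *final* if $\|p-u_0\|\ge3/2$ and $\operatorname{dep}(p)\le1/20$. To *finish* from a point that tracks a parameter in $[0,\ell]$, walk forward until the current point is final, and return the nearest point of $S$.

By Lemma 1(a), a point that tracks a parameter in $[\ell-0.011,\ell]$ is final. The walk therefore never passes $\ell$, and its output is acceptable. For the same reason, it never passes a parameter $s$ with $\|c(s)-u_0\|\ge1.6$ and $\operatorname{dep}(c(s))\le1/40$.

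First make a backward walk of length $2D$ from $u_0$. If one of its points has depth greater than $\delta$, then by Lemma 2 that point also tracks a parameter in $(0,\ell)$ within $3D$ of $\ell$. In this case we finish from it. Otherwise

$$\operatorname{dep}(c(s))\le0.012\qquad(-D\le s\le0). \tag{3}$$

Run the procedure until the first $k\ge1$ with $\operatorname{dep}(p_k)\le1/50$. Let $j$ be the first index with $s_j\ge\ell$. We claim that $k\le j$. If not, then $c(s_j)\in B$, so $s_j>T$ and $T-D<s_{j-1}<T$. For $j>1$, (3) gives $\operatorname{dep}(p_{j-1})<1/50$, a contradiction. For $j=1$ we have $T<D$, and (3) gives the same contradiction for $p_1$.

Now finish from $p_{k-1}$. If $s_k\ge\ell-2$, this costs $O(D)$. Otherwise $2\le s_k\le T-2$, and Lemma 1(a) gives $\|c(s_k)-u_0\|\ge2\sin1>1.6$. The walk then stops before passing $s_k$, and again costs $O(D)$. □

For two equations we also use the standard bisection by winding numbers; compare [14].

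**Lemma 5** *Let $n=2$, and let $R\subset\mathbf R^3$ be a plane square of side $a\ge1$. With $O(a)$ evaluations one can either return $q\in R$ with $\|F(q)\|\le\delta$ or report failure. Failure does not occur if $F$ has no zero on $\partial R$ and has nonzero winding number along it.*

*Proof* Divide $R$ into $2^i\times2^i$ cells of diameter at most $\sqrt\delta$, with $2^i=O(a)$, and cut each cell into two triangles. The piecewise linear interpolant $\tilde F$ satisfies $\|F-\tilde F\|\le\delta/2$.

Evaluate $F$ at the boundary vertices. If $\|\tilde F\|\le\delta/2$ somewhere on $\partial R$, return that point. Otherwise $F$ and $\tilde F$ have the same winding number, and we report failure if it is zero.

If it is nonzero, divide the square into four. Either $\tilde F$ vanishes on a new edge, or one quarter has nonzero winding number and we repeat there. This finds a zero of $\tilde F$. The costs of the successive divisions decrease geometrically. □

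**Algorithm 1: Secant Predictor with Newton or Search Corrector**

**input**

- *The point $u_0$, the direction $\zeta_0$ and a steplength $\Delta\ge4$;*
- *A mode, Newton or search. Search mode requires that $n=2$ and that $\Delta$ is a power of two.*

**begin** *Set $p_0=u_0$, and obtain $p_1$ by a walk of length $\Delta$.*

**repeat** *for $k=1,2,\dots$*

- *Predictor step. Set $\zeta=(p_k-p_{k-1})/\|p_k-p_{k-1}\|$ and $v=p_k+\Delta\zeta$.*
- *Corrector step, Newton mode. Obtain $p_{k+1}$ by three Newton steps from $v$.*
- *Corrector step, search mode. For $a=1,2,4,\dots,\Delta$, apply Lemma 5 to a square of side $a$, centered at $v$ and orthogonal to $\zeta$. Stop at the first point returned and call it $p_{k+1}$. If none is returned, obtain $p_{k+1}$ by a walk of length $\Delta$ from $p_k$.*

**until** *stopped as in Lemma 4.*

**Theorem 1** *Fix $n$. Assume (A1)–(A3), with $\kappa$ sufficiently large and $1\le\lambda\le\kappa$. An acceptable point can be found*

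(1) *deterministically with $O(\log\kappa)$ evaluations, if $n=1$;*

(2) *deterministically with $O(\kappa/\sqrt\lambda)$ evaluations, for every $n$;*

(3) *with an expected number $O(\kappa/\sqrt{\lambda+\log\kappa})$ of evaluations, by a randomized algorithm that is always correct, if $n=2$.*

By Markov's inequality, (3) also gives a worst-case bound of the same order with success probability $1/2$.

*Proof of assertion (1).* Consider the two points of the circle $S$ at distance $1$ from $u_0$. Their displacements from $u_0$ have components $\pm\sqrt{1-\kappa^{-2}}$ normal to $\zeta_0$. Since $\|F'(u_0)\|\ge1$ and the Taylor remainder is at most $1/2$, the values of $F$ at these points have opposite signs. The only zero on the long arc between them is $c(\ell)$. Bisect this arc until its length is at most $1/10$.

*Proof of assertion (2).* If $\lambda<1600$, finish from $u_0$. By Lemma 3(d), this costs $O(\kappa)$.

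Otherwise use Newton mode with $\Delta=\sqrt\lambda/10$. Suppose that $p_{k-1},p_k$ track $s_{k-1},s_k$ with $s_k-s_{k-1}\in[\Delta/2,2\Delta]$, as is true for $k=1$. By (A3),

$$\|\zeta-c'(s_k)\|\le\frac{2\Delta}{\lambda}+\frac{8\delta}{\Delta},\qquad
\|v-c(s_k+\Delta)\|\le\frac{5\Delta^2}{2\lambda}+9\delta<\frac1{10}.$$

By Lemma 1(c), $p_{k+1}$ tracks a parameter within $1$ of $s_k+\Delta$, so the induction continues. By Lemmas 3(d) and 4, the cost is $O(\Delta+\kappa/\Delta)=O(\kappa/\sqrt\lambda)$.

*Proof of assertion (3).* In view of assertion (2), it suffices to achieve $O(\kappa/\sqrt{\log\kappa})$. First try to finish from $u_0$ within a walk of length $\sqrt\kappa$. If this does not succeed, then $G=\Omega(\sqrt\kappa)$ by Lemma 3(d). Choose $\Delta$ uniformly among the powers of two in $[\kappa^{1/8},\kappa^{1/4}]$, and use search mode. Note that $\Delta=o(G)$.

We first show by induction that the points $p_k$ track parameters with

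$$\Delta/2\le s_{k+1}-s_k\le2K\Delta. \tag{4}$$

This is clear for a walk. Suppose a search returns $q$. By Lemma 1(b), $q$ is within $\delta$ of a zero, whose distance from $c(s_k)$ lies in $[\Delta/2,2\Delta]$. By Lemma 3(b) and (c), this zero is $c(t)$ with $\Delta/2\le|t-s_k|\le2K\Delta$.

Assume that $t<s_k$. The distances $X=\|c(s_k)-c(s_{k-1})\|$ and $Y=\|c(s_k)-c(t)\|$ both lie in $[\Delta/(2K),2K\Delta]$. The inequality $\langle q-p_k,p_k-p_{k-1}\rangle>0$ and Lemma 3(a) give, respectively, the two bounds

$$\sqrt{X^2+Y^2}-O(\delta)\le\|c(t)-c(s_{k-1})\|\le(1+o(1))\max\{X,Y\}.$$

These are incompatible for large $\kappa$. Thus $t>s_k$, and (4) holds.

We next bound the cost of stage $k$. Let $A$ be the least power of two with $A\ge16K$, and put

$$L=A\Delta,\qquad W=[s_k-L/4,s_k+L/4],\qquad e_k=1+\min_\alpha\max_{t\in W}\|c(t)-\alpha(t)\|,$$

where $\alpha$ ranges over affine maps. We claim that the stage costs $O(e_k)$. Every stage costs $O(\Delta)$, so we may assume that $e_k/\Delta$ is below a small constant.

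Let $\tau$ be the derivative of a minimizing $\alpha$. Lemma 3(b), applied to the ends of $W$, gives $1/(2K)\le\|\tau\|\le2$. Since $p_k-p_{k-1}=(s_k-s_{k-1})\tau+O(e_k)$, we have $\zeta=\tau/\|\tau\|+O(e_k/\Delta)$. Therefore

$$c(t)=p_k+(t-s_k)\|\tau\|\zeta+O(e_k)\qquad(t\in W).$$

Let $\Pi$ be the plane through $v$ orthogonal to $\zeta$. Because $\|\tau\|L/4\ge2\Delta$, the ends of $c(W)$ lie on opposite sides of $\Pi$. All of $c(W)\cap\Pi$ lies within $O(e_k)$ of $v$, and hence in the interior of one of the search squares $R$, of side $O(e_k)$. By Lemma 3(b) and (c), every zero near $R$ belongs to $c(W)$.

By Sard's theorem, an arbitrarily small translation makes $R$ transversal to $c(W)$, and it does not change the winding number. At each crossing, the sign of the Jacobian of $F|_R$ is a fixed sign times that of $\langle c',\zeta\rangle$. These signs sum to $\pm1$. By Lemma 5, the search succeeds on $R$ or earlier, which proves the claim.

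It remains to bound $\sum e_k$ on average over $\Delta$. We use a square-function estimate of the kind due to Dorronsoro and Jones [9, 15], and include its short proof. Let $\bar c$ equal $c$ on $[-\kappa,\ell+\kappa]$, extended continuously by constants. For $L=1,2,4,\dots$, define:

- $e(s,L)$, the maximal distance on $[s,s+L]$ between $\bar c$ and its affine interpolant at the endpoints;
- $m(s,L)$, the same distance at the midpoint;
- $w(s,L)=(\bar c(s+L)-\bar c(s))/L$.

The triangle inequality and the parallelogram law give

$$e(s,L)\le m(s,L)+\max\{e(s,L/2),\,e(s+L/2,L/2)\},$$

$$\frac{4m(s,L)^2}{L^2}=\frac{\|w(s,L/2)\|^2+\|w(s+L/2,L/2)\|^2}{2}-\|w(s,L)\|^2.$$

Let $E(L)$ and $M(L)$ be the $L^2(ds)$ norms of $e(s,L)/L$ and $m(s,L)/L$. After integration the second relation telescopes, so

$$\sum_{L\ge2}M(L)^2\le\tfrac14\int\|w(s,1)\|^2\,ds=O(\kappa).$$

The first relation gives $E(L)\le M(L)+2^{-1/2}E(L/2)$. Since $E(1)^2=O(\kappa)$, it follows that

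$$\sum_LE(L)^2=O(\kappa). \tag{5}$$

Return to $L=A\Delta$, and consider the stages with $s_k<\ell$. For $s\in[s_k-3L/4,s_k-L/4]$, the interval $[s,s+L]$ contains $W$, so $e_k\le1+e(s,L)$. By (4), these ranges of $s$ have bounded overlap. The Cauchy–Schwarz inequality gives

$$\sum_{s_k<\ell}e_k=O\Big(\frac\kappa\Delta+\frac1L\int_{-\kappa}^{\ell}e(s,L)\,ds\Big)=O\big(\kappa^{7/8}+\sqrt\kappa\,E(A\Delta)\big).$$

There are $\Omega(\log\kappa)$ choices of $\Delta$. By (5), the mean of $E(A\Delta)$ is $O(\sqrt{\kappa/\log\kappa})$. Lemma 4, with $D=2K\Delta$, completes the proof. □

## 3 Worst-case examples

The lower bounds hold for a more informative evaluation, called a *query*, which returns the germ of $F$ at the chosen point and hence all its derivatives. They also hold for the task of finding any point $p$ with

$$\operatorname{dist}(p,Z)\le\rho,\qquad\langle p-u_0,\zeta_0\rangle\ge3h/4. \tag{6}$$

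Consequently they cover every choice of predictor, corrector and steplength control.

**Theorem 2** *There are absolute constants $c_0,\kappa_0>0$ with the following property. For $n\ge1$, $\kappa\ge\kappa_0$ and $1\le\lambda\le\kappa$, there is a finite family of $C^\infty$ maps satisfying (A1)–(A3) with common input data. For each map, $Z$ is a single curve, (A2) holds for every steplength, and every acceptable point satisfies (6). Any algorithm that solves (6) on this family needs, in the worst case, at least*

(1) *$c_0\log\kappa$ queries, if $n=1$;*

(2) *$c_0\kappa/\sqrt\lambda$ queries, if $n\ge2$ and the algorithm is deterministic;*

(3) *$c_0\kappa/\sqrt\lambda$ queries, if $n\ge3$;*

(4) *$c_0\kappa/\sqrt{\lambda+\log\kappa}$ queries, if $n=2$.*

*Assertions (1), (3) and (4) include randomized algorithms with success probability at least $1/2$.*

The proof occupies the rest of this section. All the examples have the same form. Call a smooth function $f$ on $\mathbf R$ *admissible* if

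$$f=0\text{ on }(-\infty,0],\qquad\|f'\|\le1/3,\qquad\|f''\|\le1/\lambda.$$

For $n=1$, let $f$ be real valued. Fix a smooth nondecreasing $\psi$ with $\psi(y)=y$ for $|y|\le1/2$ and $\psi(y)=\pm1$ for $\pm y\ge1$. Put

$$F(x,y)=\psi(y-f(x)).$$

For $n\ge2$, let $f$ take values in $\mathbf R^{n-1}$. Fix a smooth radial function $\chi:\mathbf R^{n-1}\to[0,1]$, with profile independent of $n$, that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. Put

$$F(x,y,a)=\Psi(y-f(x),a),\qquad\Psi(y,a)=\big(\chi(y)y,\ 1-\chi(y)+\chi(y)\tanh a\big).$$

Take $u_0=0$, with $\zeta_0$ along the positive $x$-axis. A query is a *hit* if $\|y-f(x)\|\le1$, and a *miss* otherwise. A miss returns the constant germ $\pm1$ when $n=1$, and the constant germ $(0,1)$ when $n\ge2$.

**Lemma 6** *There are absolute constants $\Lambda$ and $\rho\le1/8$ such that, for every admissible $f$, the map $F$ satisfies (A1) and (A3), and satisfies (A2) for all steplengths. Every acceptable point satisfies (6), and every point satisfying (6) is a hit with $x\ge3h/4$.*

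*Proof* Let $n\ge2$ and $\|y\|\ge1/2$. If $\chi(y)\ge1/4$, the first block of $\Psi$ has norm at least $1/8$. Otherwise its last component exceeds $1/2$. Thus, wherever $\|\Psi\|<1/8$, we have $\Psi=(y,\tanh a)$ locally and $\sigma(\Psi')\ge1/2$. Since $\Psi'$ is a square submatrix of $F'$, we get $\sigma(F')\ge1/2$ wherever $\|F\|<1/8$. The same is clear for $n=1$.

The norm of $F''$ is bounded by an absolute constant $\Lambda\ge4$. Hence (A1) holds with $\rho=1/(2\Lambda)$. The set $Z$ is the graph of $f$, with $a=0$ when $n\ge2$. Its curvature is at most $1/\lambda$, which gives (A3).

All tangents and forward chords make an angle of at most $\arctan(1/3)$ with the $x$-axis. Any two of their unit vectors therefore have inner product at least $4/5$. For $t\ne s$, the point $c(t)$ lies on $S(s,h')$ exactly when

$$\varphi(t):=\frac{\langle c(t)-c(s),c'(s)\rangle}{\|c(t)-c(s)\|^2}=\frac1{h'}.$$

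For $t<s$ we have $\varphi(t)<0$. For $t>s$, with $e$ the unit chord,

$$\|c(t)-c(s)\|^2\varphi'(t)=\langle c'(s),c'(t)\rangle-2\langle e,c'(s)\rangle\langle e,c'(t)\rangle\le1-\tfrac{32}{25}<0.$$

So $\varphi$ decreases strictly from $+\infty$ to $0$ on $(s,\infty)$. This proves (A2) for every steplength.

The angle $\vartheta$ between an acceptable point and the $x$-axis is at most $\arctan(1/3)+\arcsin(1/10)<\pi/6$. Its abscissa is $h\cos^2\vartheta\ge3h/4$. Finally, (6) gives $\|y-f(x)\|\le4\rho/3\le1$. □

From now on $h=\kappa\rho$. Other values of $\Lambda$ and $\rho$ are obtained by rescaling. For the randomized bounds we choose $f$ at random. By fixing the random choices of the algorithm, it is enough to treat deterministic algorithms that succeed with probability at least $1/2$ over $f$. We write $Q$ for the number of queries.

**Example 1** (One equation) Fix a smooth $\phi$ with $\phi=0$ on $(-\infty,1]$, $0\le\phi'\le1$, $\phi'=1$ on $[2,\infty)$ and $|\phi''|\le2$. Let $r_j=10^j\sqrt\kappa$, and let $J=\Theta(\log\kappa)$ be the largest index with $r_J\le h/8$. With independent uniform bits $\xi_j$, put

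$$f=\sum_{j=1}^J\xi_jf_j,\qquad f_j(x)=\frac{r_j^2}{2\kappa}\,\phi(x/r_j).$$

The functions $f_j''$ have disjoint supports and are bounded by $1/\kappa\le1/\lambda$. Also $|f'|\le\sum_jr_j/(2\kappa)<1/3$. So $f$ is admissible.

*Proof of assertion (1).* For $x\ge4r_j$,

$$f_j(x)-\sum_{i<j}f_i(x)\ge\frac{xr_j}{\kappa}\Big(\frac14-\frac1{18}\Big)>2. \tag{7}$$

Fix a query with abscissa $x$. The bits with $r_j>x$ do not affect the answer, and at most one index satisfies $r_j\le x<4r_j$. For each value of that bit, (7) shows that at most one choice of the bits with $4r_j\le x$ gives a hit. Together with the two kinds of miss, a query has at most four possible answers.

The algorithm thus has at most $4^Q$ possible outputs. Since $3h/4\ge4r_J$, each output is correct for at most one of the $2^J$ functions. Therefore $4^Q\ge2^{J-1}$. □

For the remaining examples, put $\omega=20\sqrt\lambda$ and choose $N=2^J$ with $h\le N\omega<2h$. Then $N=\Theta(\kappa/\sqrt\lambda)$, which is large because $\lambda\le\kappa$. The *column* of a point is $0$ if $x\le0$, and $\min\{N,\lceil x/\omega\rceil\}$ otherwise. We count the output as query number $Q+1$. By Lemma 6, success requires a hit in a column greater than $3N/8$.

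**Example 2** (Staircases) Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.9,\infty)$, with $\theta'\le3$ and $|\theta''|\le100$. Put

$$f(x)=\sum_{k=1}^N\xi_k\,\theta(x/\omega-k+1).$$

Here $\xi_k$ lies in $\{0,1\}$ or in $\{0,1\}^2$, placed in the first coordinates of $\mathbf R^{n-1}$. These functions are admissible, and the answer to a query in column $k$ depends only on $\xi_1,\dots,\xi_k$. A hit in column $k$ confines each coordinate of the integer vector $f(k\omega)$ to at most five values.

*Proof of assertion (2).* We take $\xi_k\in\{0,1\}$ and use an adversary, in the spirit of [20]. Call $m\in\{0,\dots,N\}$ *safe* if, for each $k$ with $m<k\le N$, at most $(k-m)/5$ queries have been made in the columns $m+1,\dots,k$.

If $m$ is safe, any $\xi_1,\dots,\xi_m$ can be completed so that all queries beyond column $m$ are misses. Indeed, adding $\{0,1\}$ to a nonempty finite set of integers enlarges it by at least one element, while each query excludes at most five values. So at least one value of $f(k\omega)$ remains reachable for every $k>m$.

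The adversary keeps a safe index $m$, initially $0$, and fixed values $\xi_1,\dots,\xi_m$. When a new query arrives, it chooses a completion as above for the earlier queries. It then raises $m$ to the least index $m'\ge m$ that is safe with the new query counted, and fixes the completion up to $m'$. Such an index exists because $N$ is safe. The query is answered from the fixed values if its column is at most $m'$, and as a miss otherwise. All answers remain consistent with some $f$.

An unsafe index stays unsafe, so at the end every $i<m$ is unsafe. Starting from $i=0$, we can therefore cover the columns $1,\dots,m$ by consecutive disjoint blocks, each containing more queries than one fifth of its length. Hence $m\le5(Q+1)$. If $5(Q+1)\le3N/8$, the output is wrong for some consistent $f$. □

For randomized algorithms we must control the information carried by earlier misses. The next lemma does this with a potential, related to the deficiency arguments of [11], that is summed over all later columns.

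**Lemma 7** *Let $n\ge2$, and let $f$ be a random admissible function on a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, where $\mathcal F_0$ is trivial. Suppose that, for each query $q$ in column $k$, the answer and the hit event $H_q$ are $\mathcal F_k$-measurable. Suppose also that there are $\beta>0$ and events $U_m\in\mathcal F_m$, $0\le m<N$, with $\mathbb P(U_m)\le1/16$, such that outside $U_m$*

$$\mathbb P(H_q\mid\mathcal F_m)\le\frac{\beta}{k-m}\quad\text{for every query }q\text{ in a column }k>m. \tag{8}$$

*Then success with probability at least $1/2$ requires $Q+1\ge N/(40\beta)$.*

*Proof* Alongside the algorithm we maintain an index $m$, the atom $A$ of $\mathcal F_m$ that contains the sample point, and an event $M$. Initially $m=0$ and $M$ is the whole space. Until all $Q+1$ queries have been made, we perform the following moves.

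- If $m<N$, and either $A\subset U_m$ or $\mathbb P(M\mid A)<1/2$, increase $m$ by one.
- Otherwise process the next query $q$, with column $k$. If $k\le m$, change nothing. If $k>m$, set $m=k$ after a hit, and replace $M$ by $M\setminus H_q$ after a miss.

By induction, the set of sample points that produce a given history of atoms and answers is exactly $A\cap M$. This uses the fact that all misses have the same answer. Define

$$\Phi=m+\sum_{i=m}^N\log_2\frac1{\mathbb P(M\mid\mathcal F_i)},$$

evaluated at the sample point. Then $\Phi$ is finite, $\Phi\ge m$, and initially $\Phi=0$.

In a move of the first kind with $\mathbb P(M\mid A)<1/2$, the term removed from the sum exceeds $1$, so $\Phi$ does not increase. Any other move of the first kind increases $\Phi$ by at most $1$ and requires that $U_m$ occurs. Moves of the first kind therefore contribute at most $N/16$ in expectation.

Now consider a query with $r=k-m>0$. Let $\mathbb P^*=\mathbb P(\,\cdot\mid A\cap M)$, with expectation $\mathbb E^*$. By (8) and the inequality $\mathbb P(M\mid A)\ge1/2$,

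$$\pi:=\mathbb P^*(H_q)\le2\beta/r.$$

A hit increases $\Phi$ by at most $r$. For $i\ge m$, put $\pi_i=\mathbb P^*(H_q\mid\mathcal F_i)$. A miss multiplies $\mathbb P(M\mid\mathcal F_i)$ by $1-\pi_i$, and on a miss $\pi_i=0$ for $i\ge k$. The expected increase caused by a miss is therefore

$$\sum_{i=m}^{k-1}\mathbb E^*\Big[(1-\pi_i)\log_2\frac1{1-\pi_i}\Big]\le\sum_{i=m}^{k-1}\frac{\mathbb E^*\pi_i}{\ln2}=\frac{r\pi}{\ln2}.$$

Each query thus adds at most $2\beta(1+1/\ln2)<5\beta$ in expectation.

The final value of $m$ is at least the column of every hit. Success with probability at least $1/2$ gives

$$\frac{3N}{16}\le\mathbb E\,m\le\mathbb E\,\Phi\le\frac N{16}+5\beta(Q+1).\qquad\square$$

*Proof of assertion (3).* In Example 2, take the $\xi_k$ independent and uniform on $\{0,1\}^2$. Let $\mathcal F_m$ be generated by $\xi_1,\dots,\xi_m$, and let $U_m=\emptyset$. A sum of $r$ uniform bits takes each value with probability at most $r^{-1/2}$. The two coordinates are independent, so (8) holds with $\beta=25$. Now apply Lemma 7. □

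For $n=2$ only one transversal coordinate is available, and a simple random walk is too predictable. Following an idea of Häggström and Mossel [12], we let the slope fluctuate on all scales.

**Example 3** (Two equations) Fix a smooth $b:\mathbf R\to[0,1]$ with compact support in $(0,1)$, such that $b=1$ on $[1/3,2/3]$ and $|b'|\le4$. Consider the dyadic intervals

$$I=(i2^j\omega,(i+1)2^j\omega)\subset(0,N\omega),\qquad0\le j<J,$$

and let $b_I$ be $b$ rescaled to $I$. Take independent $\xi_I$, uniform on $\{i/N:\ i\in\mathbf Z,\ |i|\le N\}$. Put

$$\varepsilon=(\omega^2+J)^{-1/2},\qquad g=\varepsilon\sum_I\xi_Ib_I,\qquad f(x)=\frac15\int_0^x\arctan g(t)\,dt.$$

Then $|f'|\le\pi/10<1/3$ and $|f''|\le8\varepsilon/(5\omega)\le1/\lambda$. So $f$ is admissible.

*Proof of assertion (4).* Let $\mathcal F_m$ be generated by the $\xi_I$ with $\inf I<m\omega$. The measurability conditions of Lemma 7 hold.

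Let $g_m$ be the part of the sum $g$ that involves these coefficients, and put

$$Y_j=\varepsilon\sum_{I\ni m\omega,\ |I|\ge2^j\omega}\xi_Ib_I(m\omega),\qquad U_m=\{\max_j|Y_j|\ge4\}.$$

The $Y_j$ are partial sums of independent centered variables whose total variance is at most $\varepsilon^2J\le1$. Kolmogorov's inequality gives $\mathbb P(U_m)\le1/16$.

For $t>m\omega$, let $j\ge0$ be least with $2^j\omega>t-m\omega$. Only intervals that occur in $Y_j$ contribute to $g_m(t)$. Therefore

$$|g_m(t)-Y_j|\le4\varepsilon(t-m\omega)\sum_{i\ge j}(2^i\omega)^{-1}\le8\varepsilon\le1.$$

Outside $U_m$ we thus have $|g_m(t)|\le5$ for all $t>m\omega$.

Consider a query $(x,y,a)$ in column $k=m+r$, with $r\ge2$. The interval $(m\omega,(k-1)\omega)$ contains a dyadic interval $I$ with $|I|\ge r\omega/8$. Let $I'$ be its middle third, and put $\hat g=g-\varepsilon\xi_Ib_I$. The coefficients that do not occur in $g_m$ are centered and independent of $\mathcal F_m$. Hence, outside $U_m$,

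$$\mathbb E[\hat g(t)^2\mid\mathcal F_m]\le25+\varepsilon^2J\le26\qquad(t\in I'). \tag{9}$$

Fix all coefficients except $\xi_I$, and let $\xi_I$ vary in $[-1,1]$. Since $1+g^2\le3+2\hat g^2$, the Cauchy–Schwarz inequality gives

$$\frac{\partial f(x)}{\partial\xi_I}\ge\frac\varepsilon5\int_{I'}\frac{dt}{3+2\hat g^2}\ge\frac{\varepsilon|I'|^2}{5\int_{I'}(3+2\hat g^2)\,dt}.$$

The values of $\xi_I$ that give a hit therefore form an interval of length at most

$$\frac{10}{\varepsilon|I'|^2}\int_{I'}(3+2\hat g^2)\,dt.$$

The probability that $\xi_I$ lies in an interval is at most the length of the interval plus $1/N$. By (9) and $|I'|\ge r\omega/24$, outside $U_m$ we obtain

$$\mathbb P(H_q\mid\mathcal F_m)\le\frac{550}{\varepsilon|I'|}+\frac1N\le\frac{13200}{\varepsilon\omega r}+\frac1r.$$

Since $\varepsilon\omega\le1$, (8) holds with $\beta=14000/(\varepsilon\omega)$. The case $r=1$ is trivial. Lemma 7 gives

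$$Q+1=\Omega(\varepsilon\omega N)=\Omega\big(\kappa/\sqrt{\omega^2+J}\big).$$

Finally, $\omega^2=400\lambda$ and $J\le\log_2\kappa$. This completes the proof of Theorem 2. □

## 4 Conclusion

A steplength below the granularity makes the new corrector point unique. Under (A1)–(A3), and for every fixed number of equations, we have found the order of the worst-case cost of the corrector step at tolerance $\rho/10$.

For plane curves the cost is logarithmic in $h/\rho$. For systems, no deterministic method improves the order of small-step continuation, even on a single curve of infinite granularity. Randomization changes the order only for two equations, where it saves a factor $\sqrt{\log(h/\rho)}$ if no curvature bound is assumed beyond the one that (A1) implies.

The constants in the lower bounds are absolute, while those in the upper bounds may depend on $n$. The examples are smooth but not analytic, so the lower bounds do not exclude faster correctors for analytic or explicitly given polynomial systems.
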